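# Adaptive tracking with a non-invertible noise filter is as hard as density estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine the cost of not knowing the noise density in adaptive tracking for multivariate ARMAX models. The plant is minimum phase with known high frequency gain, and the noise polynomial $C$ is arbitrary. The noise is i.i.d. and centered, with an unknown compactly supported density on $\mathbb R^d$ whose square root has smoothness $s$. Regret is measured against the best of all controllers, linear or not. We construct one controller, using only the orders of the model, whose regret is almost surely $O(n^{d/(2s+d)})$, and $O(\log n)$ when $\det C$ has no zero in the open unit disk. Conversely, for every $C$ with such a zero, every controller suffers regret of order at least $n^{d/(2s+d)}$ for almost every density in an explicit family, even if it knows all the coefficients. This is the cumulative risk of nonparametric density estimation. When the density is known, logarithmic regret is attainable for every $C$.**

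## I. INTRODUCTION

A central conclusion of the theory of self-tuning regulators is that adaptation is cheap. For white noise, the cumulative cost of not knowing a linear plant grows like $\log n$ [12], [15], [17]. Logarithmic bounds are also known, under additional conditions, for colored noise with a stable filter [16]. Our goal is to show that this conclusion has a sharp boundary, beyond which the cost is that of estimating the noise density.

Consider the $d$-dimensional ARMAX model

$$A(R)X_n=B(R)U_n+C(R)\varepsilon_n, \tag{1}$$

where $R$ is the backward shift and

$$A(z)=I_d-\sum_{i=1}^pA_iz^i,\quad B(z)=zI_d+\sum_{i=2}^qB_iz^i,\quad C(z)=I_d+\sum_{i=1}^rC_iz^i,$$

with $r\ge1$. The unobserved noise $(\varepsilon_n)_{n\ge1-r}$ is i.i.d. and centered, with density $f$. Put $w_n=C(R)\varepsilon_n$ and $\theta^\top=(A_1,\dots,A_p,B_2,\dots,B_q)$, and let $\Phi_n$ stack $X_n,\dots,X_{n-p+1},U_{n-1},\dots,U_{n-q+1}$. Then, for $n\ge0$,

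$$Y_{n+1}:=X_{n+1}-U_n=\theta^\top\Phi_n+w_{n+1}. \tag{2}$$

The vector $\Phi_0$ and the bounded reference trajectory $(x_n^*)$ are deterministic and known. A *controller* chooses $U_n$ as a measurable function of $X_1,\dots,X_n$.

Bercu and Portier [3] showed that $f$ can be estimated and tested from the tracking errors, and they called for further nonparametric work in adaptive control. In their setting the controller has no need of $f$. Their passivity assumption makes $C$ stable, so that the past noise can be asymptotically reconstructed by a linear filter.

For Gaussian noise, zeros of $\det C$ can be moved out of the open unit disk by spectral factorization. For other laws this operation generally destroys independence, and the best controller can be nonlinear. For example, let $w_n=\varepsilon_n+c\varepsilon_{n-1}$ with $c>1$, and let $f$ be concentrated near $\pm1$. The best linear prediction variance is about $c^2$. However, $w_n$ reveals the sign of $\varepsilon_n$, so the true minimum is about $1$.

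We therefore compare with the true optimum. For any controller, $\mathcal F_n=\sigma(X_1,\dots,X_n)=\sigma(w_1,\dots,w_n)$. Let $\mu_n=\mathbb E[w_{n+1}|\mathcal F_n]$ and $\eta_{n+1}=w_{n+1}-\mu_n$. The closed loop is

$$X_{n+1}-x^*_{n+1}=\pi_n+\eta_{n+1},\qquad \pi_n=\theta^\top\Phi_n+U_n+\mu_n-x^*_{n+1}. \tag{3}$$

The innovation $\eta_{n+1}$ does not depend on the controller, and knowledge of $(\theta,C,f)$ allows one to make $\pi_n=0$. The *regret* is thus

$$\mathcal R_n=\sum_{k<n}\|\pi_k\|^2. \tag{4}$$

Its expectation is the excess of the quadratic tracking cost over the smallest possible one.

Our purpose is to find the optimal order of $\mathcal R_n$ when $f$ is unknown. For minimum phase plants and compactly supported $f$ with $\sqrt f$ of smoothness $s$, one zero of $\det C$ in the open disk makes this order exactly $n^{d/(2s+d)}$. The reason is that the outputs then determine $\varepsilon_{n-k}$ only up to an error that decreases geometrically in $k$. The optimal predictor examines $f$ through windows of all these widths at once, and each width contributes at first order.

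Nonlinear prediction of moving averages with a known law was studied in [5], [14], [19], [20]. Regret bounds for partially observed linear systems, such as [10], take a linear filter as benchmark. We know of no published result giving the optimal regret for (1) with non-invertible $C$ and unknown $f$.

Several of our tools are classical: dead-zone stabilization [9], [11], exponential weights [6], and the use of mixture codes for prediction [21], developed for hidden-state models in [13]. The lower bound uses Assouad's random signs [2], placed on infinitely many scales in the spirit of [1]. The main new step is to show that the one-step conditional mean is sensitive to these signs at every scale, for every $C$ with a zero in the open disk.

## II. ON THE CONTROLLER

Denote by $[x]_W$ the projection of $x$ on the centered ball $\mathbb B_W$ of radius $W$.

An integer $k$ receives the weight $\omega(k)=1/(4+4k^2)$. These weights sum to less than one. A finite array of integers receives the product of the weights of its entries, and a rational array is weighted through its numerators and denominators. For fixed $K$, any given real array lies within $n^{-K}$ of a rational array with $\log(1/\omega)=O(\log n)$.

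**Stabilization.** Starting from $\widehat\theta_0=0$ and $W_0=1$, set

$$e_{n+1}=Y_{n+1}-\widehat\theta_n^\top\Phi_n,\quad \Delta_{n+1}=e_{n+1}-[e_{n+1}]_{W_n},\quad \widehat\theta_{n+1}=\widehat\theta_n+\frac{\Phi_n\Delta_{n+1}^\top}{1+\|\Phi_n\|^2}. \tag{5}$$

Time is divided into stages on which $W_n=W$ is constant. A stage ends when the sum of $\|\Delta_{k+1}\|^2/(1+\|\Phi_k\|^2)$ over the stage exceeds $W^2$. Then $W$ is doubled and $\widehat\theta$ is reset to zero. The control is

$$U_n=x^*_{n+1}-\widehat\theta_n^\top\Phi_n-v_n,\qquad\text{so that}\qquad X_{n+1}-x_{n+1}^*=e_{n+1}-v_n. \tag{6}$$

The correction $v_n\in\mathbb B_{2W_n}$ is defined below.

**Density learning.** For each $l\ge1$, fix an orthonormal basis $(\varphi_{j\lambda})$ of $L^2(\mathbb R^d)$ made of compactly supported wavelets of class $C^l$ [7]. The levels are $j\ge0$, and the scaling functions are included in level $0$.

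Let $\mathcal G$ be the family of densities

$$g(x)\propto\big(|u(x)|+\delta(1+\|x\|/\rho)^{-d}\big)^2,\qquad u=n^{-1/2}\sum b_{j\lambda}\varphi_{j\lambda},\quad\delta=2^{Jd/2}n^{-1/2}. \tag{7}$$

It is indexed by positive integers $l,J,\rho,n$ and by integers $b_{j\lambda}$, one for each wavelet of level $j\le J$ whose support meets $\mathbb B_\rho$. The weight $\omega(g)$ is that of its index.

For a matrix polynomial $D$ of degree at most $r$ with $D(0)=I_d$, let $T_D$ be the map $(x_{1-r},\dots,x_n)\mapsto(D(R)x_k)_{1\le k\le n}$. Let $\mathcal L_n^{D,g}$ be the image of $g^{\otimes(n+r)}$ under $T_D$, defined at every point by integration over the fiber. Put

$$M_n=\sum_{\vartheta,D,g}\omega(\vartheta,D)\,\omega(g)\,\mathcal L_n^{D,g}\big((Y_k-\vartheta^\top\Phi_{k-1})_{1\le k\le n}\big), \tag{8}$$

where $\vartheta,D$ are rational and $g\in\mathcal G$. Let $\widehat{\mathsf p}_n(y)$ be the ratio $M_{n+1}/M_n$ with $Y_{n+1}$ replaced by $y$. By induction, almost surely $0<M_n<\infty$ and $\widehat{\mathsf p}_n$ is a density. The nonparametric correction is

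$$v_n^0=\int[y-\widehat\theta_n^\top\Phi_n]_{2W_n}\,\widehat{\mathsf p}_n(y)\,dy. \tag{9}$$

**Aggregation.** For each rational triple $\iota=(\vartheta,D,\xi)$, solve $D(R)\widehat\varepsilon^{\,\iota}_k=Y_k-\vartheta^\top\Phi_{k-1}$ from the initial values $\xi\in\mathbb R^{rd}$. The vector $Y_{n+1}-\widehat\varepsilon^{\,\iota}_{n+1}$ is known at time $n$, and we set

$$v_n^\iota=[Y_{n+1}-\widehat\varepsilon^{\,\iota}_{n+1}-\widehat\theta_n^\top\Phi_n]_{2W_n}.$$

Finally, $v_n$ is the average of all the $v_n^\iota$, including $\iota=0$, with weights proportional to

$$\omega(\iota)\exp\Big(-\frac1{32W_n^2}\sum_k\big\|[e_{k+1}]_{2W_k}-v_k^\iota\big\|^2\Big).$$

The sum runs over the times $k<n$ of the current stage.

## III. MAIN RESULTS

For $s>0$, let $\mathcal C^s=B^s_{\infty,\infty}(\mathbb R^d)$ be the Hölder–Zygmund space. It is the usual Hölder space when $s$ is not an integer. We shall use the following assumptions.

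**Causality [H1].** *$\det(z^{-1}B(z))\ne0$ for $|z|\le1$.*

**Density [H2].** *$f$ is centered and compactly supported, and $\sqrt f\in\mathcal C^s$.*

**Tails [H3].** *$f$ is centered, $\sqrt f\in\mathcal C^s$, and $f(x)=O(e^{-b\|x\|})$ for some $b>0$.*

The first result places no condition on $C$ and requires no excitation.

**Theorem 1.** *Assume [H1], and [H2] for some $s>0$. Under the controller of Section II, the sequences $(X_n)$ and $(U_n)$ are a.s. bounded and*

$$\mathcal R_n=O\big(n^{d/(2s+d)}\big)\quad\text{a.s.} \tag{10}$$

*If $\det C$ has no zero in the open unit disk, then $\mathcal R_n=O(\log n)$ a.s.*

*Remark 1.* The controller knows neither $s$ nor any bound on the coefficients or on the noise. Zeros of $\det C$ on the unit circle are allowed in both assertions. The controller involves infinite mixtures, and we make no claim of computational efficiency.

The second result shows that (10) cannot be improved for any of the remaining polynomials $C$.

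**Theorem 2.** *Suppose that $\det C$ has a zero in the open unit disk, and let $s>0$. There exist $c>0$ and a probability measure $\Pi$ on the densities satisfying [H2] with the following property. For every $\theta$, every reference trajectory and every controller, possibly depending on $\theta$, $C$ and $\Pi$, we have for $\Pi$-almost every $f$*

$$\liminf_{n\to\infty}\ n^{-d/(2s+d)}\,\mathcal R_n\ge c\quad\text{a.s.} \tag{11}$$

*The densities carried by $\Pi$ have a common support, and their square roots are bounded in $\mathcal C^s$. One can choose $\Pi$, with a corresponding $c$, inside any prescribed $L^1$ neighborhood of the standard Gaussian density.*

*Remark 2.* The minimax squared risk for an $s$-smooth density and $k$ independent observations has order $k^{-2s/(2s+d)}$, see [21]. Its sum over $k\le n$ has the order found in (10) and (11). The exponent involves the full dimension $d$, even when only one zero lies in the disk.

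The last result confirms that the polynomial cost comes from $f$ alone, and it extends the upper bound to unbounded noise.

**Theorem 3.** *(i) For each $f$ satisfying [H2], there is a controller, using only $f$ and the orders, such that $\mathcal R_n=O(\log n)$ a.s. for every plant satisfying [H1] and every $C$.*

*(ii) There is a controller, using only the orders, such that under [H1] and [H3], for every $C$ and every $s>0$,*

$$\mathcal R_n=O\big(n^{d/(2s+d)}(\log n)^{d+4}\big)\quad\text{a.s.}$$

*Remark 3.* Since [H2] implies [H3], the power of $n$ in (ii) is optimal when $\det C$ has a zero in the open disk. By (i), the exceptional set in Theorem 2 must be allowed to depend on the controller.

In the proofs, $c$ denotes a positive constant that may change from line to line. Constants in almost sure $O(\cdot)$ statements may depend on the path. We put $\beta=\min(s,1)/2$, so that $f$ is bounded and $\beta$-Hölder.

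## IV. THE OPTIMAL PREDICTOR

We begin with a standard likelihood inequality.

**Lemma 1.** *Let $(Z_n)$ be adapted to $(\mathcal A_n)$, and let $\mathsf p_n$ be the conditional density of $Z_{n+1}$ given $\mathcal A_n$. Let $\widehat{\mathsf p}_n$ be an $\mathcal A_n$-measurable density with $\widehat{\mathsf p}_n(Z_{n+1})>0$ a.s. Then*

$$\sum_{k<n}\|\mathsf p_k-\widehat{\mathsf p}_k\|_1^2\le4\sum_{k<n}\log\frac{\mathsf p_k(Z_{k+1})}{\widehat{\mathsf p}_k(Z_{k+1})}+O(1)\quad\text{a.s.}$$

*Proof.* Let $\mathsf d_k=\|\mathsf p_k^{1/2}-\widehat{\mathsf p}_k^{1/2}\|_2$. The conditional mean of $(\widehat{\mathsf p}_k/\mathsf p_k)^{1/2}(Z_{k+1})$ is $1-\mathsf d_k^2/2$. Hence $\prod_{k<n}e^{\mathsf d_k^2/2}(\widehat{\mathsf p}_k/\mathsf p_k)^{1/2}(Z_{k+1})$ is a nonnegative supermartingale, and it is a.s. bounded. Take logarithms and use $\|\mathsf p_k-\widehat{\mathsf p}_k\|_1\le2\mathsf d_k$. ∎

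Let $\xi_n$ stack $\varepsilon_n,\dots,\varepsilon_{n-r+1}$. Then

$$\xi_{n+1}=F\xi_n+H^\top w_{n+1},$$

where $H=(I_d,0,\dots,0)$ and $F$ is the companion matrix with first block row $-(C_1,\dots,C_r)$. Write $\mathbb R^{rd}=E\oplus E'$, where $E$ and $E'$ are the spectral subspaces of $F$ for the eigenvalues of modulus $>1$ and $\le1$. Since $\det(I-zF)=\det C(z)$, the dimension $m$ of $E$ is positive exactly when $\det C$ has a zero in the open disk.

Set $V=(F|_E)^{-1}$ and $N_k=HV^k$ for $k\ge-1$. For some $\gamma\in(0,1)$,

$$\|N_k\|\le c\gamma^k,\qquad \|F^k|_{E'}\|\le c(k+1)^{rd}\qquad(k\ge0).$$

By the companion structure, the blocks of $z\in E$ are $N_0z,\dots,N_{r-1}z$.

Let $\zeta$ be the component of $\xi_0$ in $E'$, and put $\mathcal H_n=\sigma(\zeta)\vee\mathcal F_n$ and $\mu_n'=\mathbb E[w_{n+1}|\mathcal H_n]$. The linear map $(\varepsilon_{1-r},\dots,\varepsilon_n)\mapsto(\zeta,w_1,\dots,w_n)$ is onto, with kernel $\{(N_{n-i}z)_i:z\in E\}$. Given $\mathcal H_n$, the noise is distributed on the corresponding fiber with density proportional to $f^{\otimes(n+r)}$. As $\sum_iC_iN_{i-1}=-N_{-1}$, we obtain

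$$\mu'_n=\sum_{i=1}^rC_i\varepsilon_{n+1-i}-N_{-1}\bar z_n,\qquad \bar z_n=\frac{\int_Ez\prod_{k=0}^{n+r-1}f(\varepsilon_{n-k}+N_kz)\,dz}{\int_E\prod_{k=0}^{n+r-1}f(\varepsilon_{n-k}+N_kz)\,dz}, \tag{12}$$

with $\bar z_n=0$ if $m=0$. Integral formulas of this kind are used in [5]. The next lemma shows that revealing $\zeta$ changes little.

**Lemma 2.** *Under [H2], $\sum_{k<n}\|\mu_k-\mu'_k\|^2=O(\log n)$ a.s.*

*Proof.* We may assume $E'\ne\{0\}$. Let $P_n$ be the joint density of $(\zeta,w)$, where $w=(w_1,\dots,w_n)$. Translating $\xi_0$ by $v\in E'$ with $w$ fixed translates each $\varepsilon_i$ by at most $cn^{rd}\|v\|$. Moreover, $\|f(\cdot+x)-f\|_1\le c\|x\|^\beta$. For $K$ large and $\|v\|\le n^{-K}$, it follows that

$$\|P_n(\cdot+v,\cdot)-P_n\|_1\le cn^{-2}.$$

Let $\bar P_n$ be the average of these translates over $\|v\|\le n^{-K}$. Then

$$\mathbb P\big(\bar P_n(\zeta,w)<P_n(\zeta,w)/2\big)\le2\|\bar P_n-P_n\|_1\le cn^{-2}.$$

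By the Borel–Cantelli lemma, a.s. for large $n$,

$$P_n(\zeta,w)\le2\bar P_n(\zeta,w)\le cn^{Krd}\int_{E'}P_n(u,w)\,du.$$

The marginal density of $\zeta$, evaluated at $\zeta$, is a.s. positive and does not depend on $n$. Hence the conditional density of $w$ given $\zeta$ is at most $O(n^{Krd})$ times its marginal density. Apply Lemma 1 with $Z_n=w_n$, $\mathcal A_n=\mathcal H_n$, and $\widehat{\mathsf p}_n$ the conditional density given $\mathcal F_n$. Since $w_n$ is bounded, $\|\mu_k-\mu_k'\|\le c\|\mathsf p_k-\widehat{\mathsf p}_k\|_1$, and the result follows. ∎

We shall write $\pi_n'=\pi_n+\mu_n'-\mu_n$.

## V. PROOFS OF THE UPPER BOUNDS

We treat two cases together.

- In the *bounded case*, [H2] holds and the controller is that of Section II.
- In the *unbounded case*, [H3] holds. We take $W_n=\log^2(n+3)$, never reset $\widehat\theta$, and use $v_n=v_n^0$.

Assumption [H1] is in force throughout.

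**Lemma 3.** *Almost surely, $X_n$, $U_n$ and $\Phi_n$ are $O(W_n)$, and $\|e_{n+1}\|\le2W_n$ for all large $n$. In the bounded case there is a last stage.*

*Proof.* Suppose $\|w_{n+1}\|\le W_n$. The projection inequality gives $\langle\Delta_{n+1},e_{n+1}-w_{n+1}\rangle\ge\|\Delta_{n+1}\|^2$. Since $e_{n+1}-w_{n+1}=(\theta-\widehat\theta_n)^\top\Phi_n$, the update (5) satisfies, in Frobenius norm,

$$\|\theta-\widehat\theta_{n+1}\|^2\le\|\theta-\widehat\theta_n\|^2-\frac{\|\Delta_{n+1}\|^2}{1+\|\Phi_n\|^2}.$$

In the bounded case, a stage with $W\ge\max(\|\theta\|,\sup_n\|w_n\|)$ therefore never ends, so there is a last stage. In the unbounded case, $\|w_{n+1}\|\le W_n$ for all large $n$ a.s. In both cases $\sum\|\Delta_{n+1}\|^2/(1+\|\Phi_n\|^2)<\infty$, whence

$$\|e_{n+1}\|\le W_n+o(1+\|\Phi_n\|). \tag{13}$$

By (1) and [H1], $\|U_{n-1}\|+\|\Phi_n\|=O(W_n+\max_{k\le n}\|X_k\|)$. Together with (6) and (13), this gives

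$$\|X_{n+1}\|\le O(W_n)+\tfrac12\max_{k\le n}\|X_k\|$$

for large $n$. As $W_n$ is nondecreasing, $X_n=O(W_n)$. The bounds on $U_n$ and $\Phi_n$ follow, and (13) gives the bound on $e_{n+1}$. ∎

Let $\chi^2(f,g)=\int(f-g)^2/g$. In the bounded case, let $\rho_n$ be a fixed integer with $\operatorname{supp}f\subset\mathbb B_{\rho_n}$. In the unbounded case, let $\rho_n=\lceil(2/b)\log(n+1)\rceil$.

**Lemma 4.** *There are $g_n\in\mathcal G$ such that the Lipschitz constant of $\log g_n$ is at most polynomial in $n$ and*

$$\Lambda_n:=\log n+n\chi^2(f,g_n)+\log(1/\omega(g_n))=O\big(\rho_n^d\,n^{d/(2s+d)}\big).$$

*Proof.* Fix $l>s$. The wavelet coefficients of $\sqrt f\in\mathcal C^s$ at level $j$ are $O(2^{-j(s+d/2)})$, and its expansion converges uniformly [18]. In (7), take $\rho=\rho_n$, choose $J$ with $2^{J(2s+d)}\asymp n$, and let $b_{j\lambda}$ be an integer nearest to $\sqrt n\,\langle\sqrt f,\varphi_{j\lambda}\rangle$. Then $\delta\asymp2^{-Js}$.

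Level $j$ uses $O(\rho^d2^{jd})$ integers, each of size $O(2^{(J-j)(s+d/2)})$. Hence

$$\log(1/\omega(g_n))=O\Big(\log n+\rho^d\sum_{j\le J}2^{jd}(1+J-j)\Big)=O(\rho^d2^{Jd}).$$

On $\mathbb B_\rho$ we have $|u-\sqrt f|\le c\delta$. Outside $\mathbb B_\rho$, the choice of $\rho$ gives $\sqrt f\le c\delta(1+\|x\|/\rho)^{-d}$. Thus $\tilde u=|u|+\delta(1+\|x\|/\rho)^{-d}$ satisfies $\sqrt f\le c\tilde u$ everywhere. By Parseval's identity,

$$\|u-\sqrt f\|_2^2\le c\rho^d(2^{Jd}/n+2^{-2Js})+\int_{\mathbb B_\rho^c}f=O(\rho^d\delta^2).$$

The same bound holds with $\tilde u$ in place of $u$, and then with $\sqrt{g_n}=\tilde u/\|\tilde u\|_2$. As $f/g_n$ is uniformly bounded,

$$\chi^2(f,g_n)=\int(\sqrt f-\sqrt{g_n})^2\big(1+\sqrt{f/g_n}\big)^2=O(\rho^d2^{Jd}/n).$$

Finally, $\|\nabla u\|_\infty$ is at most polynomial in $n$, and $\tilde u\ge c\delta$ on the support of $u$. This gives the Lipschitz bound. ∎

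**Lemma 5.** *With $w=(w_1,\dots,w_n)$, we have $\log\big(\mathcal L_n^{C,f}(w)/M_n\big)\le O(\Lambda_n)$ a.s.*

*Proof.* We first show that $T_C$ has a right inverse $S$ with $\|S\|\le cn^{rd}$. For $y=(y_1,\dots,y_n)$, put $\hat y(z)=\sum y_kz^{-k}$. By Parseval's identity,

$$\|T_C^\top y\|^2=\frac1{2\pi}\int_0^{2\pi}\|C(e^{i\alpha})^\top\hat y(e^{i\alpha})\|^2d\alpha.$$

Remove equal arcs of total length at most $\pi/n$, centered at the arguments of the zeros of $\det C$. Since $\|\hat y\|_\infty^2\le n\|y\|^2$, they carry at most half of the integral of $\|\hat y\|^2$. On the rest of the circle, $\|C^{-1}\|\le cn^{rd}$. Hence $\|T_C^\top y\|\ge cn^{-rd}\|y\|$, which proves the claim.

Next, let $G=g_n^{\otimes(n+r)}$, let $\mathcal B$ be the ball of radius $n^2$ in $\mathbb R^{(n+r)d}$, and let $\mathcal L^\flat$ be the image of $G\mathbf 1_{\mathcal B}$ under $T_C$. Set

$$\alpha_n=n^4(1+\chi^2(f,g_n))^{n+r},\qquad \mathcal A=\{\mathcal L_n^{C,f}>\alpha_n\mathcal L^\flat\}.$$

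The set $\mathcal B\cap T_C^{-1}\mathcal A$ has $G$-measure $\int_{\mathcal A}\mathcal L^\flat\le1/\alpha_n$. By the Cauchy–Schwarz inequality, its $f^{\otimes(n+r)}$-measure is at most $n^{-2}$. The noise lies outside $\mathcal B$ with probability $O(n^{-3})$. Consequently, a.s. for large $n$,

$$\mathcal L_n^{C,f}(w)\le\alpha_n\mathcal L^\flat(w). \tag{14}$$

Now choose rational $(\vartheta,D)$ within $n^{-K}$ of $(\theta,C)$, with $\log(1/\omega(\vartheta,D))=O(\log n)$. The corresponding argument in (8) is $w+y$, where $\|y\|=O(n^{2-K})$ by Lemma 3. Let $\Theta=I+S(T_D-T_C)$, so that $T_C\Theta=T_D$ and $\|\Theta-I\|=O(n^{rd-K})$. The affine map $\mathcal T(x)=\Theta^{-1}(x+Sy)$ satisfies

$$T_D\mathcal T(x)=T_Cx+y.$$

By a change of variables, $\mathcal L_n^{D,g_n}(w+y)$ is the value at $w$ of the image under $T_C$ of $|\det\Theta|^{-1}G\circ\mathcal T$.

On $\mathcal B$ we have $\|\mathcal T(x)-x\|=O(n^{rd+2-K})$, and the Lipschitz constant of $\log G$ is polynomial in $n$. For a large fixed $K$, it follows that $|\det\Theta|^{-1}G\circ\mathcal T\ge G/2$ on $\mathcal B$ for large $n$. Hence

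$$M_n\ge\tfrac12\,\omega(\vartheta,D)\,\omega(g_n)\,\mathcal L^\flat(w),$$

and (14) completes the proof. ∎

Put $\pi_n^0=\mathbb E[e_{n+1}|\mathcal F_n]-v_n^0$, so that $e_{n+1}-v_n^0=\pi_n^0+\eta_{n+1}$.

**Lemma 6.** *$\sum_{k<n}\|\pi_k^0\|^2=O(W_n^2\Lambda_n)$ a.s.*

*Proof.* Let $\mathsf p_k$ be the conditional density of $Y_{k+1}$ given $\mathcal F_k$. By (9) and the Cauchy–Schwarz inequality,

$$\|\pi_k^0\|^2\le8W_k^2\|\mathsf p_k-\widehat{\mathsf p}_k\|_1^2+2\,\mathbb E\big[\|e_{k+1}\|^2\,\big|\,\mathcal F_k\big]\ \mathbb P\big(\|e_{k+1}\|>2W_k\,\big|\,\mathcal F_k\big).$$

The first terms sum to $O(W_n^2\Lambda_n)$ by Lemmas 1 and 5. The conditional probabilities are a.s. summable, by Lemma 3 and Lévy's conditional Borel–Cantelli lemma.

The $\mathcal F_k$-measurable vector $e_{k+1}-w_{k+1}$ is $O(W_k)$ by Lemma 3. Also $\mathbb E[\|w_{k+1}\|^2|\mathcal F_k]=O(W_k^2)$. This is clear in the bounded case. In the unbounded case it follows from $\sum_k\mathbb E[\|w_{k+1}\|^2;\|w_{k+1}\|>W_k]<\infty$. Thus $\mathbb E[\|e_{k+1}\|^2|\mathcal F_k]=O(W_k^2)$, and the second terms sum to $O(W_n^2)$. ∎

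**Proof of Theorem 1.** Boundedness follows from Lemma 3. Let $W$ be the threshold of the last stage. For $x\in\mathbb B_{2W}$, the function $v\mapsto\exp(-\|x-v\|^2/(32W^2))$ is concave on $\mathbb B_{2W}$. By Jensen's inequality, the total aggregation weight is multiplied at time $k$ by at most $\exp(-\|[e_{k+1}]_{2W}-v_k\|^2/(32W^2))$. This total dominates the weight of each index $\iota$. Since $[e_{k+1}]_{2W}=e_{k+1}$ for large $k$, we obtain, uniformly in $\iota$,

$$\sum_{k<n}\|X_{k+1}-x^*_{k+1}\|^2\le\sum_{k<n}\big\|[e_{k+1}]_{2W_k}-v_k^\iota\big\|^2+O\big(1+\log(1/\omega(\iota))\big). \tag{15}$$

Projections are nonexpansive. Hence the $k$th term on the right is at most $\|\pi_k^0+\eta_{k+1}\|^2$ if $\iota=0$, and at most $\|\widehat\varepsilon^{\,\iota}_{k+1}\|^2$ otherwise.

We use the martingale strong law [8]: for bounded martingale differences $\eta_{k+1}$ and adapted $u_k$,

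$$\sum_{k<n}\langle u_k,\eta_{k+1}\rangle=o\Big(\sum_{k<n}\|u_k\|^2\Big)+O(1)\quad\text{a.s.} \tag{16}$$

Take $\iota=0$ in (15) and expand both sides using (3). By (16), $\mathcal R_n=O(1+\sum_{k<n}\|\pi_k^0\|^2)$. Lemmas 4 and 6 give (10).

Suppose now that $m=0$. Choose $\iota$ within $n^{-K}$ of $(\theta,C,\xi_0)$, with $K=rd+2$ and $\log(1/\omega(\iota))=O(\log n)$. Let $y_k$ stack the last $r$ errors $\widehat\varepsilon^{\,\iota}_i-\varepsilon_i$ at time $k$. Since all signals are bounded,

$$y_0=O(n^{-K}),\qquad y_{k+1}=Fy_k+O\big(n^{-K}(1+\|y_k\|)\big).$$

As $\|F^k\|\le cn^{rd}$ for $k\le n$, this gives $\max_{k\le n}\|y_k\|=O(1/n)$.

When $m=0$, we have $\mathcal H_k=\sigma(\varepsilon_i,i\le k)$, and (12) gives $X_{k+1}-x^*_{k+1}=\pi_k'+\varepsilon_{k+1}$. Thus (15) yields

$$\sum_{k<n}\|\pi'_k+\varepsilon_{k+1}\|^2\le\sum_{k<n}\|\varepsilon_{k+1}\|^2+O(\log n).$$

By (16) applied to $(\varepsilon_k)$, we get $\sum_{k<n}\|\pi_k'\|^2=O(\log n)$. Lemma 2 completes the proof. ∎

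**Proof of Theorem 3.** For (i), fix an integer $K\ge(2s+d)/(2s)$. Replace $\mathcal G$ by the sequence $(g_{n^K})_{n\ge1}$ from Lemma 4, with weights $\omega(n)$. Then $\chi^2(f,g_{n^K})=O(1/n)$, and the Lipschitz constants remain polynomial. The proof of (10) applies with $\Lambda_n=O(\log n)$.

For (ii), use the controller of the unbounded case. Then $\pi_n=\pi_n^0$, and Lemmas 4 and 6 give the bound. ∎

## VI. PROOF OF THE LOWER BOUND

Here $m\ge1$, and we identify $E$ isometrically with $\mathbb R^m$. We shall use the Efron–Stein inequality in the following form [4]. If a function of independent variables changes by at most $\delta_i$ when the $i$th variable changes, then its variance is at most $\frac14\sum\delta_i^2$.

### A. Every scale influences the prediction

Let $Q=\sum_{k\ge0}N_k^\top N_k$. Then $Q\succeq I$ and

$$(V^{-1})^\top QV^{-1}=Q+N_{-1}^\top N_{-1}. \tag{17}$$

**Lemma 7.** *The columns of the matrices $V^iQ^{-1}N_{-1}^\top$, $0\le i<m$, span $E$.*

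*Proof.* Otherwise their orthogonal complement is nonzero, and it is invariant under $V^\top$ by the Cayley–Hamilton theorem. There is then a complex vector $y\neq0$ with $V^\top y=\alpha y$ and $N_{-1}Q^{-1}y=0$. Applying (17) to $x=Q^{-1}y$ gives $QV^{-1}x=V^\top y=\alpha Qx$. So $\alpha$ is an eigenvalue of both $V$ and $V^{-1}$. This is impossible, since the spectrum of $V$ lies in the open unit disk. ∎

For an integer $a>\max(d,2s)$, put

$$\phi(x)=\Big(1-\frac{\|x\|^2}{2a}\Big)_+^a,\qquad f_0=\frac{\phi}{\int\phi},\qquad\Psi(z)=\prod_{k\ge0}\phi(N_kz).$$

The density $f_0$ satisfies [H2] and is positive on $[0,1]^d$. As $a\to\infty$, it tends to the standard Gaussian density in $L^1$. Also, $\Psi(z)$ tends to $\exp(-z^\top Qz/2)$ and is dominated by this limit. The covariance $\Sigma$ of the density proportional to $\Psi$ therefore tends to $Q^{-1}$.

Fix $a$ so large that Lemma 7 holds with $\Sigma$ in place of $Q^{-1}$. The matrix $(V^i\Sigma N_{-1}^\top)_{i<m}$ then has a right inverse, and $N_kV^i=N_{k+i}$. Hence, for each $k\ge0$, there are $i<m$ and a coordinate vector $\mathbf e_l$ of $\mathbb R^d$ such that

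$$\|N_{-1}\Sigma N_{k+i}^\top\mathbf e_l\|\ge c\|N_k\|. \tag{18}$$

The ratios $\|N_{k+i}\|/\|N_k\|$, $i<m$, are bounded. So (18), with half the constant, remains true when $\Sigma$ is replaced by any matrix in a neighborhood $\mathcal V$ of $\Sigma$ that does not depend on $k$.

Put $z_0=2\sqrt{2ar}$ and $h=2^{-j}$. Let $k$ be the smallest nonnegative integer such that $\|N_{k'}\|\le h/(8z_0)$ for all $k'\ge k$. Then $k=O(j)$, and $k\to\infty$ with $j$ because no $N_{k'}$ vanishes. Minimality and $N_{k-1}=N_kV^{-1}$ give $\|N_k\|\ge ch$ for large $j$. By (18), we obtain a lag $k_j=O(j)$, tending to infinity, and a coordinate $l_j$ such that

$$z_0\|N_{k_j}\|\le h/8,\qquad\|N_{-1}\Sigma'N_{k_j}^\top\mathbf e_{l_j}\|\ge ch\quad\text{for all }\Sigma'\in\mathcal V. \tag{19}$$

### B. The family of densities

For $l\le d$, choose $\psi_l\in C_c^\infty((0,1)^d)$ with $\int\psi_l=0$, $\int x\psi_l(x)\,dx=0$, and $\psi_l(x)=x_l$ on $[1/4,3/4]^d$. For $\lambda\in\{0,\dots,2^j-1\}^d$, we call $I_\lambda=h(\lambda+[0,1)^d)$ a *cell* and $h(\lambda+[3/8,5/8]^d)$ its *core*. Let $\psi_{j\lambda}(x)=\psi_{l_j}(2^jx-\lambda)$ and

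$$f_\sigma=f_0+\sum_{j\ge j_0}2^{-js}\sum_\lambda\sigma_{j\lambda}\psi_{j\lambda},\qquad\sigma_{j\lambda}\in\{-1,0,1\}.$$

The perturbation is bounded in $\mathcal C^s$, uniformly in $\sigma$ and $j_0$, and its supremum norm is $O(2^{-j_0s})$. For large $j_0$, every $f_\sigma$ is thus a centered density with $f_0/2\le f_\sigma\le2f_0$. The perturbation is supported where $f_0$ is smooth and bounded below, so $\sqrt{f_\sigma}$ is uniformly bounded in $\mathcal C^s$.

Let $\Pi$ be the law of $f_\sigma$ when the $\sigma_{j\lambda}$ are independent uniform signs. Taking $a$ and then $j_0$ large puts the whole family as close to the Gaussian density as required. From now on we work under the joint law of the signs and the noise.

### C. Linearization

Fix a large level $j$ and put

$$L=j^2,\qquad n=n_j=\lfloor\kappa h^{-(2s+d)}\rfloor,$$

where $\kappa\in(0,1]$ will be chosen below. Write $\tau_\lambda=\sigma_{j\lambda}$, and let $f_*$ be $f_\sigma$ with level $j$ removed. With $\tilde\psi_\lambda=\psi_{j\lambda}/f_*$, we have

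$$f_\sigma=f_*\Big(1+h^s\sum_\lambda\tau_\lambda\tilde\psi_\lambda\Big).$$

The $\tilde\psi_\lambda$ are uniformly bounded and have disjoint supports. Let $\mathcal E_j$ be the $\sigma$-field generated by $\varepsilon_{1-r},\dots,\varepsilon_n$ and by the signs of all other levels.

For $n/2<t<n$, let $\nu_t$ be the law on $E$ with density proportional to

$$\prod_{k=0}^Lf_*(\varepsilon_{t-k}+N_kz).$$

It is $\mathcal E_j$-measurable. Since $\|z\|^2=\sum_{k<r}\|N_kz\|^2$, this product and the one in (12) vanish for $\|z\|>z_0$.

We have $\mathbb P(f_\sigma(\varepsilon_i)<i^{-2})\le ci^{-2}$. Hence, a.s. for large $j$, $\min_{i\le n}f_\sigma(\varepsilon_i)\ge n^{-2}$. Divide the factors with $k>L$ in (12) by their values at $z=0$. By Hölder continuity, their product is then $1+O(n^2\gamma^{\beta L})=1+o(h^s)$ on $\|z\|\le z_0$. The factors with $k\le L$ give a density with respect to $\nu_t$ proportional to

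$$1+h^s\sum_\lambda\tau_\lambda\sum_{k=0}^L\tilde\psi_\lambda(\varepsilon_{t-k}+N_kz)+O(L^2h^{2s}).$$

Now $\pi_t'=\theta^\top\Phi_t+U_t-x^*_{t+1}+\mu_t'$. The first three terms are functions of the noise alone, because the controller does not know $\sigma$. By (12), a.s. and uniformly in $t$ as $j\to\infty$,

$$\pi_t'=-h^s\Big(u_t+\sum_\lambda\tau_\lambda b_{t\lambda}\Big)+o(h^s). \tag{20}$$

Here $u_t$ is $\mathcal E_j$-measurable and

$$b_{t\lambda}=\sum_{k=0}^L\operatorname{Cov}_{\nu_t}\big(N_{-1}z,\ \tilde\psi_\lambda(\varepsilon_{t-k}+N_kz)\big). \tag{21}$$

### D. Active times

Consider the condition

$$\|\varepsilon_{t-k}\|\le\delta_0\ \ (0\le k<k_0),\qquad f_0(\varepsilon_{t-k})\ge k^{-2}\ \ (k_0\le k\le L). \tag{22}$$

The density of $\nu_t$ is proportional to

$$\prod_{k<k_0}\frac{f_*(\varepsilon_{t-k}+N_kz)}{f_0(0)}\ \prod_{k=k_0}^L\frac{f_*(\varepsilon_{t-k}+N_kz)}{f_*(\varepsilon_{t-k})}.$$

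Under (22), the second product is $1+O(\sum_{k\ge k_0}k^2\gamma^{\beta k})$ on $\|z\|\le z_0$. The first tends uniformly to $\prod_{k<k_0}\phi(N_kz)$ as $\delta_0\to0$ and $j_0\to\infty$. By choosing $k_0$ large, and then $\delta_0$ small and $j_0$ large, we make the whole expression as uniformly close to $\Psi$ as we wish.

Fix these constants so that, under (22), $\nu_t$ has a uniformly bounded density and a covariance $\Sigma_t\in\mathcal V$. We also take $k_0$ so large that $\mathbb P(f_0(\varepsilon_1)<k^{-2}\,|\,\sigma)\le ck^{-2}\le1/2$ for $k\ge k_0$.

Call $t\in(n/2,n)$ *active* if the following three conditions hold:

1. Condition (22) is satisfied.
2. The point $\varepsilon_{t-k_j}$ lies in the core of a cell $I_{\lambda(t)}$.
3. No other $\varepsilon_{t-k}$, $0\le k\le L$, lies within $z_0\sqrt h$ of that cell.

For large $j$, we have $k_0\le k_j\le L$, and the second condition implies the requirement of (22) at lag $k_j$. By independence, given $\sigma$, the first two conditions hold with probability bounded below. The third removes a probability $O(Lh^{d/2})$. Activity at times more than $L$ apart is independent given $\sigma$. By Chebyshev's inequality, for some $c_1>0$, the event

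$$\Omega_1=\{\text{there are at least }2c_1n\text{ active times}\}$$

fails with probability $O(L/n)$. By Chernoff's inequality, for some $c_2$, the event

$$\Omega_2=\{\text{each cube of the grid }h\mathbb Z^d\text{ contains at most }c_2nh^d\text{ of }\varepsilon_1,\dots,\varepsilon_n\}$$

fails with probability $O(h^{-d}\exp(-nh^d))$. Neither $c_1$ nor $c_2$ depends on $\kappa$.

**Lemma 8.** *There is $c_3\in(0,1]$ such that, for large $j$ and every active $t$,*

$$\|b_{t\lambda(t)}\|\ge c_3,\qquad\sum_\lambda\|b_{t\lambda}\|\le cL.$$

*On $\Omega_2$, we also have $\sum_{t\ \mathrm{active}}\|b_{t\lambda}\|\le cLn\sqrt h$ for every $\lambda$.*

*Proof.* The $k$th term of (21) has norm at most $c\,\nu_t(\varepsilon_{t-k}+N_kz\in I_\lambda)$. The cells are disjoint, so the second bound follows. For active $t$,

$$\nu_t(\varepsilon_{t-k}+N_kz\in I_\lambda)\le c\sqrt h+\mathbf 1\big\{\operatorname{dist}(\varepsilon_{t-k},I_\lambda)\le z_0\sqrt h\big\}. \tag{23}$$

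Indeed, if $\|N_k\|\le\sqrt h$, the left side vanishes unless the indicator equals one. If $\|N_k\|>\sqrt h$, the event confines $z$ to a slab of width at most $\sqrt{dh}$, and $\nu_t$ has bounded density and support.

On $\Omega_2$, at most $cnh^{d/2}$ sample points lie within $z_0\sqrt h$ of a given cell. Summing (23) over $t$ and $k$ gives the third bound.

Finally, take $\lambda=\lambda(t)$. By (23) and the third activity condition, the lags $k\ne k_j$ contribute $O(L\sqrt h)$ to (21). By (19), the point $\varepsilon_{t-k_j}+N_{k_j}z$ stays in the region where $\psi_{j\lambda}$ is affine with gradient $\mathbf e_{l_j}/h$. Since $f_*$ is Hölder, the remaining term equals

$$\frac{N_{-1}\Sigma_tN_{k_j}^\top\mathbf e_{l_j}}{h\,f_*(\varepsilon_{t-k_j})}+O(h^\beta).$$

Its norm is bounded below by (19). ∎

### E. Most signs remain unknown

The likelihood of the noise factorizes over the cells. Given $\mathcal E_j$, the signs $\tau_\lambda$ are therefore independent, with log-odds

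$$\ell_\lambda=\sum_{i=1-r}^n\log\frac{1+h^s\tilde\psi_\lambda(\varepsilon_i)}{1-h^s\tilde\psi_\lambda(\varepsilon_i)}.$$

Given $\sigma$, each summand has second moment $O(h^{2s+d})$. Its mean is also $O(h^{2s+d})$, because $\int\tilde\psi_\lambda f_*=0$. Hence $\mathbb E[\ell_\lambda^2|\sigma]\le c_4\kappa$ for large $j$, with $c_4$ independent of $\kappa$.

Changing one noise value changes $\sum_\lambda\min(1,\ell_\lambda^2)$ by $O(h^s)$. Given $\sigma$, this sum has mean at most $c_4\kappa h^{-d}$ and variance $O(nh^{2s})=O(h^{-d})$. Thus the event

$$\Omega_3=\{\text{at most }2c_4\kappa h^{-d}\text{ cells have }|\ell_\lambda|>1\}$$

fails with probability $O(h^d)$.

Fix $\kappa$ with $2c_2c_4\kappa\le c_1$. On the $\mathcal E_j$-measurable event $\Omega=\Omega_1\cap\Omega_2\cap\Omega_3$, each cell serves at most $c_2nh^d$ active times. So at least $c_1n$ active times satisfy $|\ell_{\lambda(t)}|\le1$.

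**Proof of Theorem 2.** Let

$$\Gamma_j=\sum_{t\ \mathrm{active}}\min\Big(1,\Big\|u_t+\sum_\lambda\tau_\lambda b_{t\lambda}\Big\|\Big).$$

Take an active $t$ with $|\ell_{\lambda(t)}|\le1$, and fix all signs except $\tau_{\lambda(t)}$. By Lemma 8, one of the two values of this sign makes the norm at least $c_3$. Each value has conditional probability at least $1/(1+e)>1/4$. On $\Omega$, we therefore have

$$\mathbb E[\Gamma_j|\mathcal E_j]\ge c_1c_3n/4.$$

On the same event, the Efron–Stein inequality and Lemma 8 give

$$\operatorname{Var}(\Gamma_j|\mathcal E_j)\le\sum_\lambda\Big(\sum_{t\ \mathrm{active}}\|b_{t\lambda}\|\Big)^2\le cL^2n^2\sqrt h.$$

Consequently,

$$\mathbb P(\Gamma_j<c_1c_3n/8)\le\mathbb P(\Omega^c)+cL^2\sqrt h,$$

which is summable in $j$. By the Borel–Cantelli lemma, (20) and the Cauchy–Schwarz inequality, a.s. for all large $j$,

$$\sum_{t<n_j}\|\pi_t'\|^2\ge c\,n_j2^{-2js}\ge c\,n_j^{d/(2s+d)}.$$

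The constant does not depend on $\theta$, the reference or the controller.

By Lemma 2, $\mathcal R_n\ge\frac12\sum_{t<n}\|\pi'_t\|^2-O(\log n)$. The regret is nondecreasing and $n_{j+1}/n_j$ is bounded for large $j$. Hence (11) holds a.s. under the joint law, and Fubini's theorem gives it for $\Pi$-almost every $f$. ∎

## VII. CONCLUSION

For minimum phase ARMAX models with known high frequency gain and smooth, compactly supported noise, the zeros of $\det C$ decide whether adaptive tracking is a parametric or a nonparametric problem. If none lies in the open unit disk, the regret can be kept logarithmic. If one does, the optimal order is $n^{d/(2s+d)}$, even when every coefficient is known, and the polynomial cost disappears when the density is known. Estimating the noise density is then an unavoidable part of optimal control. It remains open whether a recursive kernel estimator, such as the one in [3], can be made to attain this rate at a practical computational cost.
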